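# Stochastic Set Cover with One, Few and Unlimited Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen both adaptivity gap theorems of Goemans and Vondrák for covering $d$ constraints by independent random items, and we connect the two.

For Stochastic Set Cover without multiplicity, the worst-case gap lies between $d$ and $2d-1$. The upper bound is achieved by a deterministic ordering, computed in polynomial time from the costs and marginal probabilities alone. With unlimited multiplicity, the gap is exactly the harmonic number $H_d$ for Stochastic Set Cover, and at most $\ln d+3.08$ for arbitrary nonnegative sizes.

In between, we give the non-adaptive policy $m$ copies of each item and the adaptive policy one. For $2\le m\le\ln d$, the worst ratio of their costs is $(1+O(\frac{\log m}{m}))\frac me d^{1/m}$, both for 0/1 sizes and for arbitrary nonnegative sizes. The upper bounds for arbitrary sizes are existence results.

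## 1 Introduction

In a stochastic covering problem, a fixed demand has to be met by items whose contributions are random. We pay for an item first and see its contribution afterwards. An *adaptive* policy uses what it has seen to choose the next item. A *non-adaptive* policy follows a list prepared in advance and stops when the demand is met.

Goemans and Vondrák [8] asked how much more the best list can cost than the best adaptive policy. They found that the answer depends on the supply of items. For $d$ constraints and unlimited supply, the worst ratio is between $0.45\ln d$ and $12\ln d$. For Set Cover with one copy of each item, they placed it between $d/2$ and $d^2$ and conjectured that it is linear in $d$.

In this paper we determine the first ratio up to an additive constant and the second up to a factor less than 2. We also show how the ratio falls from linear to logarithmic as the list is allowed more copies of each item.

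### 1.1 Definitions

**Definition 1 (Stochastic Covering).** *There are $n$ items. Item $i$ has a cost $v_i\ge0$ and a random size $\boldsymbol S(i)\in\mathbb R_+^d$. Different items are independent, while the components of one item may be arbitrarily dependent. Component $j$ is covered once the values $S_j(i)$ of the inserted items add up to at least 1. Stochastic Set Cover is the case of 0/1 sizes. There we call the components elements and write $p_{ij}=\Pr[S_j(i)=1]$.*

In the problem *with multiplicity*, every item has an unlimited supply of independent copies, and we assume that each component is positive with positive probability for some item. *Without multiplicity*, every item can be used once, and we assume that all items together cover all components with probability 1.

**Definition 2 (Adaptivity gap).** *$ADAPT$ is the optimal expected cost of covering all components when each choice may depend on the sizes seen so far. $NONADAPT$ is the optimal expected cost when items are inserted in a fixed order until all components are covered. The adaptivity gap is $NONADAPT/ADAPT$. Its supremum over a class of instances of dimension $d$ is denoted $\alpha^*$.*

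**Definition 3 (Bounded multiplicity).** *For an instance without multiplicity, $NONADAPT_m$ is the optimal expected cost of a fixed order of $m$ independent copies of each item. The supremum of $NONADAPT_m/ADAPT$ is denoted $\alpha^*_m$. Here $ADAPT$ still refers to one copy of each item.*

A random order chosen independently of the sizes suffices for an upper bound, since some outcome is at least as good as the average. We write $H_d=\sum_{j=1}^d1/j$.

### 1.2 Our results

| Setting | Earlier bounds | This paper |
|---|---|---|
| Set Cover without multiplicity | $d/2\le\alpha^*\le O(d\log d)$ [8, 6] | $d\le\alpha^*\le 2d-1$ |
| Set Cover with multiplicity | $0.45\ln d\le\alpha^*\le12\ln d$ [8] | $\alpha^*=H_d$ |
| Arbitrary sizes with multiplicity | $0.45\ln d\le\alpha^*\le12\ln d$ [8] | $H_d\le\alpha^*\le\ln d+3.08$ |
| 0/1 or arbitrary sizes, $2\le m\le\ln d$ | none known to us | $\alpha^*_m=(1+O(\frac{\log m}m))\frac me d^{1/m}$ |

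The main result is the first line (Theorem 3). Its ordering takes $O(n^2d)$ arithmetic operations to compute. The same ordering is a $(2d-1)$-approximation for every subset of the elements taken as the target. For every $k\le d$, it also leaves fewer than $k$ elements uncovered at expected cost at most $(2d/k-1)\,ADAPT$.

The last line (Theorem 2) shows that a second copy already reduces the ratio to $\Theta(\sqrt d)$, and that $\Theta(\log d)$ copies are necessary and sufficient for a ratio of $O(\log d)$. We do not claim efficient algorithms for Theorem 2 or for the bound $\ln d+3.08$.

### 1.3 Previous work

**Stochastic Set Cover.** Agarwal, Assadi and Khanna [1] reduced the bound $d^2$ to one that is linear in $d$ up to logarithms of $d$, $n$ and the costs. Ghuge, Gupta and Nagarajan [6] obtained $O(d\log d)$, the best published bound known to us. Both papers treat submodular cover and several rounds of adaptivity. Adaptive policies can approximate $ADAPT$ within $1+\ln d$ [10]. Deshpande, Hellerstein and Kletenik [5] used dual prices to analyze adaptive policies, and we use prices to analyze a fixed order.

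**General sizes.** In dimension 1 the gap is constant, by a result of Jiang, Li, Liu and Singla [11], who truncate sizes at several scales. For the related problem of evaluating $d$ halfspaces with a witness, an $O(d^2\log d)$ bound appears in [7]. Our Lemma 4 is a stochastic form of the knapsack-cover inequalities [4]. Relaxing multiplicity constraints is a familiar device for deterministic covering programs [12].

**Rounding and voting.** Section 2 samples items in proportion to a fractional solution, as in [8], but in continuous time, in the spirit of rounding by exponential clocks [3]. Our lower bound combines and refines the two examples of [8]. The ordering of Section 4 extends Phragmén's sequential voting rule [2], in the formulation where voters earn money and buy candidates [13]. For deterministic items of unit cost it is exactly that rule.

## 2 Stochastic Covering with multiplicity

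We begin with one family of examples that gives all our lower bounds.

**Lemma 1.** *For Stochastic Set Cover, every $m\ge1$ and every $q\in(0,1]$,*
$$\alpha^*_m\ \ge\ \frac1q\int_0^{q^m}\frac{1-(1-y)^d}{y}\,dy .$$
*In particular $\alpha^*_1\ge d$, $\alpha_m^*\ge H_d$ for all $m$, and $\alpha^*_m\ge\frac me d^{1/m}$ for $m\le\ln d$. With multiplicity, $\alpha^*\ge H_d$.*

*Proof.* The instance has three kinds of items:

- one free item, which covers each element independently with probability $1-q$;
- for each element, $N$ small items of cost $\epsilon$, each covering that element with probability $\epsilon$ and nothing else;
- a backup item of cost $d^2$, which covers everything.

An adaptive policy inserts the free item, tries the small items of each uncovered element until one succeeds, and uses the backup if necessary. Hence $ADAPT\le dq+d^3(1-\epsilon)^N$.

In a fixed order, we may assume that the $m$ free copies come first. Suppose they are followed by $s$ small items, $k_j$ of them for element $j$. Put $y_s=q^m(1-\epsilon)^{s/d}$. By two applications of the AM–GM inequality, some element is still uncovered with probability
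$$1-\prod_j\bigl(1-q^m(1-\epsilon)^{k_j}\bigr)\ \ge\ 1-(1-y_s)^d=:f(s).$$
We have $y_s\le f(s)\le dy_s$ and $(1-\epsilon)^{1/d}\le1-\epsilon/d$. Therefore $\epsilon\sum_{s\ge t}f(s)\le d^2f(t)$ for every $t$. Wherever the first backup is placed, the expected cost is thus at least
$$\epsilon\sum_{s\ge0}f(s)\ \ge\ \epsilon\int_0^\infty f(s)\,ds=\frac{\epsilon d}{-\ln(1-\epsilon)}\int_0^{q^m}\frac{1-(1-y)^d}{y}\,dy .$$
Letting $N\to\infty$ and then $\epsilon\to0$ proves the general bound.

For $m=1$ and $q\to0$, the bound tends to $d$. For $q=1$ it equals $H_d$. In that case the free item covers nothing, so the argument also applies with multiplicity. Finally, the integral is at least $H_d-\int_{q^m}^1dy/y\ge\ln(dq^m)$. For $m\le\ln d$ we may take $q=ed^{-1/m}$, which gives $\frac med^{1/m}$. ∎

For the upper bounds, fix an adaptive policy of finite expected cost. Let $x_i$ be the expected number of copies of item $i$ that it inserts, so that its cost is $\boldsymbol v\cdot\boldsymbol x$. We may assume that all $x_i$ are finite. Indeed, with multiplicity, the components that free items can reach may be covered first, after which free items are useless.

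**Lemma 2.** *For nonnegative functions $g_1,\dots,g_n$, the expected sum of $g_i(\boldsymbol S(i))$ over all copies inserted by the policy equals $\sum_ix_i\,\mathbf E[g_i(\boldsymbol S(i))]$.*

*Proof.* The decision to insert the $\ell$-th copy of item $i$ is independent of the size of that copy. Sum over $i$ and $\ell$. ∎

**The Poisson ordering.** Let copies of item $i$ arrive according to a Poisson process of rate $x_i$, independently for each $i$, and insert them as they arrive. Let $\tau$ be the time when all components are covered. The successive arrivals are independent and identically distributed, so by Wald's identity the expected cost is
$$(\boldsymbol v\cdot\boldsymbol x)\,\mathbf E[\tau].\tag{1}$$

A Chernoff bound shows that a component is uncovered at time $t\ge1$ with probability $O(te^{-t})$. We can remove the factor $t$ because $\boldsymbol x$ comes from an actual policy.

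**Lemma 3.** *In the Poisson ordering, each component is uncovered at time $t$ with probability at most $8e^{-t}$.*

*Proof.* Fix $j$ and $t>0$. In this proof, "size" means the $j$-th component. Let $\Lambda=\sum_ix_i\cdot\mathrm{law}(S_j(i))$. The sizes that arrive by time $t$ form a Poisson process of intensity $t\Lambda$. By Lemma 2, $\Lambda(B)$ is also the expected number of sizes in $B$ seen by the adaptive policy.

Call a size *large* if it exceeds $1/2$, and *small* otherwise. Let $N$ be the number of large sizes seen by the adaptive policy, and put $L=\mathbf E[N]$ and $\pi=\Pr[N=0]$. On large sizes, write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ comes from runs with $N=1$ and $\Lambda_2$ from runs with $N\ge2$. If $\beta$ is the total mass of $\Lambda_2$, then
$$L+\pi=1+\mathbf E[(N-1)^+]\ \ge\ 1+\beta/2.\tag{2}$$

For $0<\rho\le1/2$, let $G(\rho)=\int_{[0,1/2]}\min\{u/\rho,1\}\,\Lambda(du)$. We claim that for $1/2\le s<1$,
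$$G(1-s)\ \ge\ 2\pi+\Lambda_1\bigl((\tfrac12,s]\bigr).\tag{3}$$
In a run with $N=0$, the small sizes add up to at least 1, and a small size $u$ contributes at least $2u$. In a run whose only large size is at most $s$, the small sizes add up to at least $1-s$, so they contribute at least 1. This proves (3).

Let $Z$ be the sum of the small sizes that arrive by time $t$. Let $Z_\rho\le Z/\rho$ be the sum of $\min\{u/\rho,1\}$ over the same sizes $u$. Since $1-2^{-z}\ge z/2$ on $[0,1]$, the exponential formula for Poisson processes gives $\mathbf E[2^{-Z_\rho}]\le e^{-tG(\rho)/2}$. By Markov's inequality and (3),
$$\Pr[Z<1]\le4e^{-t\pi},\qquad \Pr[Z<1-s]\le2e^{-t\pi}e^{-t\Lambda_1((1/2,s])/2}.$$

An uncovered component has received at most one large size, and large sizes arrive independently of small ones. Also,
$$\int e^{-t\Lambda_1((1/2,s])/2}\,\Lambda_1(ds)\le\int_0^\infty e^{-ty/2}dy=\frac2t.$$
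The component is therefore uncovered with probability
$$e^{-tL}\Bigl(\Pr[Z<1]+t\int_{(1/2,1)}\Pr[Z<1-s]\,\Lambda(ds)\Bigr)\le e^{-t(L+\pi)}(8+2t\beta).$$
By (2), this is at most $8e^{-t}\cdot e^{-t\beta/2}(1+t\beta/4)\le8e^{-t}$. ∎

**Theorem 1.** *For Stochastic Set Cover with multiplicity, $\alpha^*=H_d$. For Stochastic Covering with multiplicity,*
$$H_d\le\alpha^*\le 1+\ln(8d)<\ln d+3.08 .$$

*Proof.* The lower bounds are in Lemma 1. By (1), it remains to bound $\mathbf E[\tau]$. In general, Lemma 3 and the union bound give
$$\mathbf E[\tau]\le\int_0^\infty\min\{1,8de^{-t}\}\,dt=1+\ln(8d).$$

For Set Cover, element $j$ is hit at rate $\sum_ix_ip_{ij}$, which is at least 1 by Lemma 2. For each subset of the elements, count the arrivals up to time $t$ that realize exactly this subset. These counts are independent, and "$j$ is covered" is an increasing event in them. Harris's inequality [9] states that increasing events of independent variables are positively correlated. Hence $\Pr[\tau\le t]\ge(1-e^{-t})^d$, and
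$$\mathbf E[\tau]\le\int_0^\infty\bigl(1-(1-e^{-t})^d\bigr)dt=H_d.\qquad∎$$

For Set Cover we used only the inequalities $\sum_ix_ip_{ij}\ge1$. An optimal solution of this linear program, which is the one in [8], therefore gives an efficient randomized policy with ratio $H_d$.

## 3 Stochastic Covering with bounded multiplicity

Now the adaptive policy has one copy of each item, and $x_i$ is the probability that it inserts item $i$. We again release copies of $i$ at rate $x_i$, but the supply ends after $m$ copies. We therefore need a bound on what the other items contribute once a set $A$ is exhausted.

**Lemma 4.** *Fix a component $j$ and a set of items $A$. Let $R=(1-\sum_{h\in A}S_j(h))^+$ and $w(\rho)=\Pr[R\ge\rho]$. Then for every $\rho>0$,*
$$\sum_{h\notin A}x_h\,\mathbf E\bigl[\min\{S_j(h)/\rho,1\}\bigr]\ \ge\ w(\rho).$$

*Proof.* Draw all sizes in advance. If $R\ge\rho$, the items outside $A$ that the policy inserts have total size at least $\rho$ in component $j$. Their values $\min\{S_j(h)/\rho,1\}$ then add up to at least 1. Apply Lemma 2. ∎

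**Theorem 2.** *For Stochastic Covering with arbitrary nonnegative sizes and every $m\ge2$,*
$$NONADAPT_m\le\frac m{m-1}\bigl(e^2(m+1)!\,d\bigr)^{1/m}ADAPT .$$
*Consequently, both for Stochastic Covering and for Stochastic Set Cover,*
$$\alpha^*_m=\Bigl(1+O\Bigl(\frac{\log m}m\Bigr)\Bigr)\frac me\,d^{1/m}\qquad\text{for }2\le m\le\ln d,$$
*and $\alpha_m^*=\ln d+O(\ln\ln d)$ for $m\ge\ln d$ and $d\ge3$. The implied constants are absolute.*

*Proof.* Items with $x_i=0$ are never needed, and we put them last. For the others, draw independent uniform offsets $\xi_i\in(0,1)$ and schedule the $\ell$-th copy of $i$ at time $(\ell-1+\xi_i)/x_i$, for $\ell=1,\dots,m$.

Let $f_i(t)$ be the probability that some component is left uncovered by $\lfloor tx_i\rfloor$ copies of $i$ together with the copies of other items scheduled before $t$. Conditioning on the time of each copy shows that the expected cost is
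$$\sum_iv_ix_i\int_0^{m/x_i}f_i(t)\,dt.\tag{4}$$

Fix $i$, a time $0<t<m/x_i$ and a component $j$. Let $A=\{h:tx_h\ge m\}$, so that $i\notin A$, and define $R$ and $w$ as in Lemma 4. All $m$ copies of $A$ come before time $t$. They give independent copies $R_1,\dots,R_m$ of $R$. Condition on $\rho=\min_\ell R_\ell$. If $\rho=0$, then $j$ is covered.

Suppose $\rho>0$. Let $Y$ be the sum of $\min\{S_j/\rho,1\}$ over the copies of items outside $A$ that are counted in $f_i(t)$. Component $j$ can be uncovered only if $Y<1$. Each $h\notin A\cup\{i\}$ supplies $\lfloor tx_h\rfloor$ copies, and one more with probability $tx_h-\lfloor tx_h\rfloor$. Item $i$ supplies more than $tx_i-1$ copies. Thus $Y$ is a sum of independent $[0,1]$ variables, and $\mathbf E[Y]\ge tw(\rho)-1$ by Lemma 4.

Put $b=tm/(m+1)$. Since $(m+1)^{-z}\le1-\frac m{m+1}z$ on $[0,1]$,
$$\Pr[Y<1\mid\rho]\le(m+1)\,\mathbf E\bigl[(m+1)^{-Y}\mid\rho\bigr]\le e(m+1)\,e^{-bw(\rho)}.$$

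We now average over $\rho$. We have $w(\rho)=\max_\ell w(R_\ell)$, and $\Pr[w(R)\le y]\le y$ for all $y\ge0$. So $w(\rho)$ stochastically dominates the maximum of $m$ independent uniform variables on $[0,1]$, and
$$\mathbf E\bigl[e^{-bw(\rho)}\bigr]\le\int_0^\infty my^{m-1}e^{-by}dy=\frac{m!}{b^m}\le\frac{e\,m!}{t^m}.$$
By the union bound over components, $f_i(t)\le\min\{1,D/t^m\}$ with $D=e^2(m+1)!\,d$. The integral of this bound over $t>0$ is $\frac m{m-1}D^{1/m}$. Together with (4), this proves the first claim.

By Stirling's formula, $\frac m{m-1}(e^2(m+1)!)^{1/m}=(1+O(\frac{\log m}m))\frac me$. For $m\ge\ln d$, use only $\lceil\ln d\rceil$ copies. Lemma 1 supplies the lower bounds in both ranges. ∎

## 4 Stochastic Set Cover

For $m=1$, the bound on $f_i$ above is not integrable, so we need a different ordering. We construct it together with a system of prices that bounds the adaptive optimum from below. Items that never cover anything are placed last and ignored.

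**The cost-sharing ordering.** Each element $j$ has a balance $b_j$, initially 0. Repeat the following until all items are listed.

1. Raise all balances at the same rate until some unlisted item $i$ satisfies $\sum_jp_{ij}b_j=v_i$. The raise may be zero.
2. Append one such item $i$ to the list. Each element $j$ pays $p_{ij}b_j$, so that its balance becomes $(1-p_{ij})b_j$.

Each iteration takes $O(nd)$ arithmetic operations, and no size is ever observed.

Number the items in the order listed. Let $\delta_t\ge0$ be the raise in iteration $t$, and let $b_j(t)$ be the balance of $j$ just before item $t$ is paid for. Define
$$q_j(s,t)=\prod_{s\le i<t}(1-p_{ij}),$$
the probability that items $s,\dots,t-1$ all miss $j$. By construction,
$$b_j(t)=\sum_{s\le t}\delta_s\,q_j(s,t),\qquad\text{and}\qquad\sum_jp_{ij}b_j(t)\le v_i\quad\text{for all }i\ge t.\tag{5}$$

Fix a target $X\subseteq\{1,\dots,d\}$ and an integer $1\le k\le|X|$. Let $ADAPT(X)$ be the optimal adaptive cost of covering all of $X$. Draw all sizes in advance, and let $U_t$ be the set of elements of $X$ missed by items $1,\dots,t-1$.

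Let $T$ be the last $t$ with $|U_t|\ge k$. Since $U_1=X$ and $U_{n+1}=\emptyset$, we have $1\le T\le n$. To leave fewer than $k$ elements of $X$ uncovered, the list inserts exactly the items $1,\dots,T$.

We use the balances as prices, frozen at the random index $T$.

**Lemma 5.**
$$ADAPT(X)\ \ge\ \mathbf E\Bigl[\sum_{s\le T}\delta_s\sum_{j\in U_s}q_j(s,T)\Bigr].$$

*Proof.* Run an adaptive policy for $X$ on the same sizes, and let $\mathcal A$ be the set of items it inserts. Give item $i$ the random charge
$$c_i=\sum_jS_j(i)\,b_j(\min\{i,T\}).$$
The index $\min\{i,T\}$ is the number of $t\le i$ with $|U_t|\ge k$, so it is determined by items $1,\dots,i-1$. The event $i\in\mathcal A$ is determined by the items other than $i$. The pair is therefore independent of $\boldsymbol S(i)$, and by (5),
$$\mathbf E[c_i\mathbf 1_{i\in\mathcal A}]=\mathbf E\Bigl[\mathbf 1_{i\in\mathcal A}\sum_jp_{ij}b_j(\min\{i,T\})\Bigr]\le v_i\Pr[i\in\mathcal A].$$
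So the expected cost of the policy is at least $\mathbf E[\sum_{i\in\mathcal A}c_i]$.

Now fix the sizes. For each $j\in X$, choose an item $i\in\mathcal A$ that covers $j$. If $s\le T$ and $j\in U_s$, then no item before $s$ covers $j$, and hence $s\le\min\{i,T\}$. As $q_j(s,t)$ is nonincreasing in $t$, (5) gives
$$b_j(\min\{i,T\})\ \ge\sum_{s\le T:\ j\in U_s}\delta_s\,q_j(s,T).$$
The left side is the term for $j$ in $c_i$. Summing over $j\in X$ proves the lemma. ∎

**Theorem 3.** *Consider Stochastic Set Cover without multiplicity. For every target $X$ and every $1\le k\le|X|$, the cost-sharing ordering leaves fewer than $k$ elements of $X$ uncovered at expected cost at most $(2d/k-1)\,ADAPT(X)$. In particular,*
$$NONADAPT\le(2d-1)\,ADAPT,$$
*the ordering can be found in polynomial time, and $d\le\alpha^*\le2d-1$.*

*Proof.* The cost of items $1,\dots,T$ is the money received in the first $T$ iterations minus the money left after them:
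$$\sum_{t\le T}v_t=\sum_{s\le T}\delta_s\sum_{j=1}^d\bigl(1-q_j(s,T+1)\bigr)\le\sum_{s\le T}\delta_s\Bigl(d-\sum_{j\in U_s}q_j(s,T+1)\Bigr).\tag{6}$$
The numbers $\delta_s$ are deterministic, so we can compare (6) with Lemma 5 for each $s$ separately.

Fix $s$ and condition on sizes of items $1,\dots,s-1$ for which $|U_s|\ge k$, that is, $T\ge s$. All probabilities below are conditional. For $s\le t\le n+1$, put $Q(t)=\sum_{j\in U_s}q_j(s,t)$. Since items are independent,
$$Q(t)=\mathbf E\bigl[|U_t|\bigr]\ \ge\ k\Pr\bigl[|U_t|\ge k\bigr]=k\Pr[T\ge t].$$

Let $T'$ be an independent copy of $T$, and let $\theta=\Pr[T'>T]$. By symmetry, $\theta\le1/2$ and $\Pr[T'\ge T]=1-\theta$. Hence
$$\mathbf E[Q(T)]\ge k(1-\theta),\qquad\mathbf E[Q(T+1)]\ge k\theta .$$
We also have
$$(2d-k)(1-\theta)-(d-k\theta)=(d-k)(1-2\theta)\ge0.$$
It follows that
$$d-\mathbf E[Q(T+1)]\ \le\ d-k\theta\ \le\ (2d-k)(1-\theta)\ \le\ \Bigl(\frac{2d}k-1\Bigr)\mathbf E[Q(T)].$$

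Multiply by $\delta_s$, integrate over the event $T\ge s$, and sum over $s$. By (6) and Lemma 5, the expected cost is at most $(2d/k-1)\,ADAPT(X)$. Taking $k=1$ and $X=\{1,\dots,d\}$ gives the factor $2d-1$. The lower bound $d$ is in Lemma 1. ∎

The dependence on $k$ is optimal up to a constant factor. Take the example of Lemma 1 on $\lfloor d/k\rfloor$ elements, replace each element by $k$ identical ones, and let the free item cover any remaining elements. This gives a lower bound of $\lfloor d/k\rfloor$.

## 5 Concluding remarks

For Stochastic Set Cover, the ratio between fixed and adaptive policies passes from at most $2d-1$ with one copy, through $\Theta(md^{1/m})$ with $m\le\ln d$ copies, to exactly $H_d$ with unlimited supply. We have not treated arbitrary sizes with a single copy, since Theorem 2 needs $m\ge2$ and Theorem 3 needs 0/1 sizes.

The exact gap without multiplicity remains open, and we conjecture that it is $d$. This is the answer in the intermediate model where free items are available once and all other items are unlimited. The example of Lemma 1 still applies there. For the upper bound, insert the free items first and then follow the Poisson ordering of the paid items. If element $j$ survives the free items with probability $w_j>0$, then by Lemma 2 the paid items hit it at rate at least $w_j$. Each element thus contributes at most 1 to $\mathbf E[\tau]$, and $\mathbf E[\tau]\le d$.
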